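# Exact Variance and Resolution Limits of Stochastic Graph Neural Networks on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic graph neural network (SGNN) passes messages over links that are dropped or added at random. Upper bounds on its variance suggest that robustness must be paid for in discrimination power. We determine this price exactly, over all architectures with $T$ scalar graph shifts and Lipschitz node operations. The nominal graph is Erdős–Rényi with mean degree much larger than $\log n$, and the shift is the centered adjacency matrix. Links are resampled at every shift, the input is white Gaussian, the loss is quadratic, and the number of nodes $n$ tends to infinity before $T$. First, at link noise level $\sigma^2$, every SGNN has variance at least $\sigma^2/T$ times the square of an explicit seminorm of its mean output. This bound is attained as $T\to\infty$ for every target network, linear or not. Second, learning with variance budget $c/T$ converges to a convex program, and its duality gap vanishes. Third, for filters with finitely many narrow bands, $T$ random shifts provide a total filter order of $\pi^2T/(\sigma^2\ln^2T)$. The bands must share this order, and a band inside the spectrum counts twice. A linear recursion with heavy-tailed memory reaches this limit, and no nonlinear network exceeds it.

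## I. Introduction

Graph neural networks (GNNs) can be run distributively, since each graph shift is an exchange between neighbors. When links fail at random, the output becomes random too. Its variance has been bounded for graph filters [2], for stochastic graph neural networks (SGNNs) [3], and for GNNs over fading channels [4].

Gao and Isufi [1] proposed to train SGNNs under a variance constraint. Their variance bound grows with the Lipschitz constant of the filters, from which they argue that the constraint reduces discrimination power. They also bound the duality gap of a surrogate problem that constrains two moments separately.

An upper bound for one architecture cannot show that a trade-off is necessary. Another network might repeat messages, mix them, store them, or denoise them nonlinearly. We therefore ask what *any* network can compute with a given variance and a given number $T$ of random shifts. We answer this for quadratic loss and white Gaussian input, on Erdős–Rényi graphs of degree $\gg\log n$ with the centered adjacency shift, in the limit $n\to\infty$. There are three contributions.

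1. *Variance and discrimination (Section III).* We define a seminorm $\|\cdot\|_\Gamma$ on GNNs from a forward and a backward Gramian. Every SGNN with mean output $\bar\Phi$ has variance at least $\sigma^2\|\bar\Phi\|_\Gamma^2/T$. For every fixed GNN $\Psi$, the least error with which it can be run over random links is $(\sigma^2\|\Psi\|_\Gamma^2+o(1))/T$.

2. *Duality gap (Section IV).* With variance budget $c/T$ and a free choice of architecture, the variance-constrained problem converges to a projection onto a ball of this seminorm. Its duality gap tends to zero, without a surrogate.

3. *Spectral resolution (Section V).* When the target consists of finitely many bands that narrow as $T$ grows, we find the exact limiting error. The resolution of $K$ reliable shifts costs of order $K\ln^2K$ random ones. We obtain the constant and show that the costs of different bands add.

The closest earlier results concern linear recursions. Mullis and Roberts [5] expressed the least roundoff noise of a state-space filter through its Hankel singular values. Our first result is a nonlinear counterpart, and it uses their balancing idea together with averaging [11]. Pasechnyuk-Vilensky and Takáč [6] find the optimal noise gains of linear recursions that realize the Chebyshev polynomial of degree $N$ in $N$ calls. Yarotsky [7] showed that power-law memory can bring stochastic gradient descent arbitrarily close to the fully accelerated exponent. Our construction in Section V uses the same kind of generating-function noise analysis, with a borderline kernel. Beyond these works, we allow nonlinear targets in Sections III–IV, and all our converses cover nonlinear architectures. For this we use the reduction of first-order methods to approximate message passing [8], [9] and a universality theorem from [10]. The longer proofs are in the appendices.

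## II. Stochastic Graph Neural Network

Let $\mathbf A$ be the adjacency matrix of the nominal graph. We use the generalized random edge sampling (GRES) model of [1], with every pair of nodes subject to change.

**Definition 1** (GRES($p,q$) model). A realization $\mathbf A_t$ drops each edge of $\mathbf A$ with probability $p$ and adds each missing edge with probability $q$, independently over pairs and over $t$.

**Assumption 1.** The nominal graph is $G(n,\rho)$ with $\rho\le1/2$, and $d=n\rho$ satisfies $d/\log n\to\infty$. The input $\mathbf x\sim\mathcal N(0,\mathbf I)$ is independent of all graphs. The probabilities may depend on $n$, with $\limsup(p+q)<1$ and

$$\sigma_n^2:=\frac{\rho\,p(1-p)+(1-\rho)\,q(1-q)}{(1-p-q)^2\rho(1-\rho)}\longrightarrow\sigma^2\in(0,\infty).\tag{1}$$

If edges are only dropped, $\sigma_n^2=p/((1-p)(1-\rho))$. The shift operators are

$$\mathbf S=\frac{\mathbf A-\mathbb E\mathbf A}{\sqrt{d(1-\rho)}},\qquad \mathbf S_t=\frac{\mathbf A_t-\mathbb E\mathbf A_t}{(1-p-q)\sqrt{d(1-\rho)}},\tag{2}$$

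with unconditional expectations. Thus $\mathbb E[\mathbf S_t\mid\mathbf A]=\mathbf S$.

**Definition 2** (Network). An *SGNN with $T$ shifts* consists of Lipschitz functions $\psi_t:\mathbb R^t\to\mathbb R$, which do not depend on $n$ and are applied at each node:

$$\mathbf v_t=\psi_t(\mathbf x,\mathbf y_1,\dots,\mathbf y_{t-1}),\quad \mathbf y_t=\mathbf S_t\mathbf v_t,\quad \boldsymbol\Phi=\psi_{T+1}(\mathbf x,\mathbf y_1,\dots,\mathbf y_T).\tag{3}$$

We write $\mathcal A_T$ for this class. A *nominal GNN* is a recursion of the same form, of any finite length, with $\mathbf S$ in place of every $\mathbf S_t$.

The layered filter banks of [1], [3] with Lipschitz activation have this form, with $T$ their total number of shift operators. The definition also allows skip connections, unlimited memory, and arbitrarily large weights.

**Problem motivation.** For an SGNN $\Phi$ and a nominal target $\Psi$, define

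$$\mathcal C(\Phi,\Psi)=\lim_{n\to\infty}\frac{\mathbb E\|\boldsymbol\Phi-\boldsymbol\Psi\|^2}{n},\qquad \mathrm{Var}[\Phi]=\lim_{n\to\infty}\frac{\mathbb E\|\boldsymbol\Phi-\mathbb E[\boldsymbol\Phi\mid\mathbf A,\mathbf x]\|^2}{n}.\tag{4}$$

The second quantity is the node-averaged variance of [1], averaged over the graph and the input. We want to know how small these two quantities can be on $\mathcal A_T$.

**Limit model.** Let $X,(\eta_i),(\eta_i'),(\xi_i)$ be countably many independent standard Gaussians, and let $\mathcal H$ be their $L^2$ space. Let $\mathcal G$ be the $\sigma$-field generated by $X$ and $(\eta_i)$. Put $\mathcal H_0=L^2(\mathcal G)$ and $\bar F=\mathbb E[F\mid\mathcal G]$.

Fix a linear isometry $g$ of $\mathcal H$ that maps $\mathcal H_0$ into the closed span of $(\eta_i)$ and $\mathcal H_0^\perp$ into that of $(\eta_i')$. It exists because $\mathcal H$ is separable. To (3) we associate

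$$V_t=\psi_t(X,Y_{<t}),\quad Y_t=(g+g^*)V_t+\sigma\|V_t\|\xi_t,\quad\Phi=\psi_{T+1}(X,Y),\tag{5}$$

with $\sigma=0$ for nominal GNNs. The operator $g+g^*$ is the usual model of a semicircular element [14].

**Proposition 1.** *Under Assumption 1, the limits (4) exist, and*

$$\mathcal C(\Phi,\Psi)=\|\Phi-\Psi\|^2,\qquad\mathrm{Var}[\Phi]=\|\Phi-\bar\Phi\|^2 .$$

*Proof.* See Appendix A. ∎

We will use the equivalent *innovation form*

$$V_t=F_t(X,O_{<t}),\qquad O_t=gV_t+\sigma\|V_t\|\xi_t,\qquad\Phi=F_{T+1}(X,O),\tag{6}$$

with Lipschitz $F_t$. The vector $(X,O)$ is jointly Gaussian.

To see the equivalence, suppose that $V_t$ is a function of $(X,O_{<t})$. If $u\perp V_1,\dots,V_{t-1}$, then $gu$ is centered and independent of $(X,O_{<t})$, so $\langle g^*V_t,u\rangle=0$. Hence $g^*V_t=\sum_{s<t}c_{ts}V_s$ for some constants, and $Y_t=O_t+\sum_{s<t}c_{ts}V_s$. Induction converts (5) into (6), and any recursion (6) into (5).

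## III. Variance and Discrimination

### A. A Seminorm on Graph Neural Networks

The outputs of nominal GNNs form a linear subspace $\mathcal N\subset\mathcal H_0$. Write $\Psi\in\mathcal N$ in the form (6), with messages $V=(V_1,\dots,V_m)^\top$ and innovations $Z=gV$. If a message is a linear combination of earlier ones, so is its innovation, and it can be deleted. We may thus assume that $(X,Z)$ has a density.

The Jacobians $\mathsf B_{ts}=\partial F_t/\partial Z_s$ and $\mathsf a_s=\partial F_{m+1}/\partial Z_s$ then exist almost surely and are bounded. Define the forward and backward Gramians by

$$Q=\mathbb E[VV^\top],\qquad W=\mathbb E[\mathsf a\mathsf a^\top]+\mathbb E[\mathsf B^\top W\mathsf B].\tag{7}$$

Since $\mathsf B$ is strictly lower triangular, the second equation has a unique solution, and $W\succeq0$.

**Definition 3.** $\|\Psi\|_\Gamma=\operatorname{tr}\big[(Q^{1/2}WQ^{1/2})^{1/2}\big]$.

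By Lemma 2 in Appendix D, this is a seminorm, and it depends only on the output $\Psi$. Two examples show what it measures.

*Graph filters.* Let $U_0=1$, $U_1=\lambda$ and $U_{k+1}=\lambda U_k-U_{k-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$. Since $g^*g=I$ and $g^*X=0$, the filter $\sum_kh_kU_k(\mathbf S)\mathbf x$ has the limit

$$\Psi_h=\sum_kh_k\,g^kX,\tag{8}$$

where the $g^kX$ are orthonormal. Taking $V_t=g^{t-1}X$ gives $Q=I$ and $W_{st}=\sum_{k\ge0}h_{s+k}h_{t+k}$. So $\|\Psi_h\|_\Gamma$ is the nuclear norm of the Hankel matrix $(h_{s+t-1})_{s,t\ge1}$. For the response $U_m$ it equals $m$.

*Deep nonlinear networks.* Let $\varphi$ be Lipschitz, with mean zero and variance one under the standard Gaussian law. Take $V_1=X$, $V_{t+1}=\varphi(Z_t)$ and $\Psi=\varphi(Z_m)$. Then $Q=I$, $W$ is diagonal, and $\|\Psi\|_\Gamma=\sum_{k=1}^m(\mathbb E\varphi'^2)^{k/2}$. By the Gaussian Poincaré inequality, this grows exponentially in $m$ unless $\varphi$ is linear.

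### B. Variance Analysis

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $T\ge1$ and every $\Phi\in\mathcal A_T$, the mean $\bar\Phi$ belongs to $\mathcal N$ and*

$$\mathrm{Var}[\Phi]\ \ge\ \frac{\sigma^2}{T}\,\|\bar\Phi\|_\Gamma^2 .\tag{9}$$

*(b) For every nominal GNN $\Psi$,*

$$\lim_{T\to\infty}\ T\inf_{\Phi\in\mathcal A_T}\mathcal C(\Phi,\Psi)=\sigma^2\|\Psi\|_\Gamma^2 .\tag{10}$$

*Proof.* See Appendix B. ∎

The theorem separates three effects.

1. *The computed map* enters only through $\|\cdot\|_\Gamma$. In the second example above, the constant in (10) is exponential in the depth of the target, whatever architecture is used to run it.
2. *The link statistics* enter only through $\sigma^2$.
3. *The architecture* enters the lower bound only through its number of shifts.

The network that attains (10) runs the target repeatedly and averages the results. In each round it sends uncorrelated combinations of the target's messages. It repeats each combination in proportion to the corresponding eigenvalue of $(Q^{1/2}WQ^{1/2})^{1/2}$.

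**Remark 1.** Growing degree matters for the converse. On a graph of bounded degree with $q=0$, take $\mathbf v\ge0$. At each node, $\max_{t\le T}\mathbf A_t\mathbf v$ equals $\mathbf A\mathbf v$ except with probability exponentially small in $T$. Theorem 1 rules out such error correction under Assumption 1.

## IV. Duality Gap

Fix a target $\Psi_0\in\mathcal N$ and $c>0$. Posed over $\mathcal A_T$, the variance-constrained problem of [1] and its dual have the values

$$\mathbb P_T=\inf_{\Phi\in\mathcal A_T}\big\{\mathcal C(\Phi,\Psi_0):\ \mathrm{Var}[\Phi]\le c/T\big\},$$

$$\mathbb D_T=\sup_{\gamma\ge0}\ \inf_{\Phi\in\mathcal A_T}\big\{\mathcal C(\Phi,\Psi_0)+\gamma\,(T\,\mathrm{Var}[\Phi]-c)\big\}.$$

We compare them with the convex program

$$\mathbb P_\infty=\inf_{\Psi\in\mathcal N}\big\{\|\Psi-\Psi_0\|^2:\ \sigma^2\|\Psi\|_\Gamma^2\le c\big\}.\tag{11}$$

**Theorem 2.** *Under Assumption 1, $\mathbb P_\infty\le\mathbb D_T\le\mathbb P_T$ for every $T$, and $\mathbb P_T\to\mathbb P_\infty$. Moreover, $\mathbb P_\infty=0$ if and only if $c\ge\sigma^2\|\Psi_0\|_\Gamma^2$.*

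*Proof.* We have $\mathcal C(\Phi,\Psi_0)\ge\|\bar\Phi-\Psi_0\|^2$. Together with (9), this shows that $\mathbb D_T$ is at least the dual value of (11). That program is convex and $\Psi=0$ is strictly feasible, so its dual value is $\mathbb P_\infty$. Weak duality gives $\mathbb D_T\le\mathbb P_T$.

Suppose that $\sigma^2\|\Psi\|_\Gamma^2<c$. For large $T$, (10) gives networks with $\mathrm{Var}[\Phi]\le\|\Phi-\Psi\|^2\le c/T$. Hence $\limsup\mathbb P_T\le\|\Psi-\Psi_0\|^2$. By scaling, such $\Psi$ are dense in the feasible set of (11). The last claim follows from the lower semicontinuity in Lemma 2. ∎

In this limit, a variance budget is exactly a bound on $\|\cdot\|_\Gamma$. The theorem concerns optimal values over all architectures. It does not assert that a particular training algorithm finds them.

## V. Spectral Resolution

Theorem 1(b) keeps the target fixed. We now let its bands narrow as $T$ grows, to find the finest spectral detail that $T$ shifts can resolve. Put

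$$K=\frac{\pi^2\,T}{\sigma^2\ln^2T}.\tag{12}$$

Fix distinct $\theta_1,\dots,\theta_m\in[0,\pi]$, which give the band centers $\lambda_j=2\cos\theta_j$. Let $\nu_j=1$ if $\theta_j\in\{0,\pi\}$ and $\nu_j=2$ otherwise. Fix *envelopes* $\phi_j\in L^2((0,\infty);\mathbb C)$, real when $\nu_j=1$. The target is $\Psi_h$ from (8), with

$$h_k=\sum_{j=1}^m\sqrt{\nu_jK}\ \mathrm{Re}\Big(e^{ik\theta_j}\int_{k/K}^{(k+1)/K}\phi_j(s)\,ds\Big),\qquad k\ge0.\tag{13}$$

Band $j$ has width of order $1/K$ in $\theta$, and the Fourier transform of $\phi_j$ sets its shape. For infinite sequences $h$ we still write $\mathcal C(\Phi,\Psi_h)=\|\Phi-\Psi_h\|^2$. Since this is continuous in $h\in\ell^2$, one may equally use polynomial truncations with vanishing error.

**Theorem 3.** *Under Assumption 1, for fixed centers and envelopes,*

$$\lim_{T\to\infty}\ \inf_{\Phi\in\mathcal A_T}\mathcal C(\Phi,\Psi_h)=\min\Big\{\sum_{j=1}^m\int_{\ell_j}^\infty|\phi_j|^2\ :\ \ell_j\ge0,\ \sum_{j=1}^m\nu_j\ell_j\le1\Big\}.\tag{14}$$

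*For every $\varepsilon>0$, there are linear SGNNs with variance $O(1/\ln T)$ whose cost is eventually within $\varepsilon$ of this value. Hence a fixed constraint $\mathrm{Var}[\Phi]\le C_v$ with $C_v>0$ does not change the limit.*

*Proof.* See Appendix C. ∎

For comparison, the best filter of order $\ell K$ over reliable links has limiting error $\sum_j\int_\ell^\infty|\phi_j|^2$. This gives three consequences.

1. *Exchange rate.* For one band at an edge of the spectrum, $T$ random shifts are worth $K$ reliable ones. For one interior band they are worth $K/2$. In contrast, (9) shows that the broadband mean response $U_m$ needs $T\ge\sigma^2m^2/C_v$.
2. *Bands compete.* One reliable filter serves all bands at once. Over random links the costs add, and it is optimal to divide the shifts among the bands.
3. *Nonlinearity does not improve the limit.* The converse covers every Lipschitz architecture, and a linear one attains it.

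The recursion for one band is

$$V_t=b_tX+J_t,\qquad J_t=\sum_{k=1}^t\frac{(1-\gamma)J_{t-k}+\gamma e^{i\theta}O_{t-k}}{k(k+1)},\qquad t=0,1,\dots\tag{15}$$

It averages the past with weights $1/(k(k+1))$ and uses a step size $\gamma$ just below $\pi^2/(\sigma^2\ln T)$.

**Remark 2.** Theorem 3 is asymptotic at fixed $\sigma$. In particular, $K<T$ only once $\ln T>\pi/\sigma$.

## VI. Conclusions

We determined the variance–discrimination trade-off of SGNNs on large Erdős–Rényi graphs of degree $\gg\log n$, for white Gaussian input and quadratic loss. For a fixed target, one seminorm gives both the least variance and the limit of variance-constrained learning. For narrow bands, random links cost a squared logarithm with an explicit constant. The converses hold for all Lipschitz architectures with a given number of shifts. Structured graphs, temporally correlated failures, and architectures that grow with $n$ are not covered.

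## Appendix A: Proof of Proposition 1

We use two published results.

**Norm bound** [15, Corollary 3.12 and Remark 3.13]. Let a symmetric $n\times n$ matrix have independent centered entries on and above the diagonal, bounded by $b$, with row sums of variances at most $v$. Then its norm exceeds $C\sqrt v+u$ with probability at most $ne^{-cu^2/b^2}$, for absolute constants $C,c$.

By (1), $q=O(\rho)$. So this applies to $\mathbf S$ and $\mathbf S_t$ with $v=O(1)$ and $b=O(d^{-1/2})$. Their norms have bounded moments and are almost surely eventually bounded by a constant.

**State evolution** [10, Theorem 2.4, special case]. Let $\mathbf S$ be symmetric with zero diagonal and independent centered entries of variance $1/n$. Suppose that $n\max\mathbb E|S_{ij}|^k\to0$ for each $k\ge3$, and that $\|\mathbf S\|$ is almost surely eventually bounded by a constant. Let $\mathbf w$ be independent of $\mathbf S$, with i.i.d. standard Gaussian rows distributed as $w$.

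For Lipschitz $F_t$, define recursively $V_t=F_t(Z_{<t},w)$, where $Z\sim\mathcal N(0,\mathbb E VV^\top)$ is independent of $w$. Suppose that this covariance is nonsingular, and put $c_{ts}=\mathbb E[\partial V_t/\partial Z_s]$. Let

$$\mathbf v_t=F_t(\mathbf z_{<t},\mathbf w),\qquad\mathbf z_t=\mathbf S\mathbf v_t-\sum_{s<t}c_{ts}\mathbf v_s.$$

Then the empirical law of the rows of $(\mathbf z,\mathbf w)$ converges almost surely, in the Wasserstein distance $\mathcal W_2$, to the law of $(Z,w)$. The matrix $\mathbf S$ in (2) satisfies the hypotheses.

**Reduction.** Concatenate finitely many networks into one recursion, in which each shift is nominal ($\sigma_t=0$) or random ($\sigma_t=\sigma$). We show that the expected normalized inner products of the outputs converge to those of (5).

Add independent Gaussian noise of variance $\epsilon^2$ to every entry of every message. By the Lipschitz property and the norm bound, the outputs change by $O(\epsilon)$ in normalized $L^2$, uniformly in $n$. The same holds in (5), with unused variables $\xi_i$ as the added noise. It therefore suffices to treat the perturbed recursion, whose messages have a nonsingular Gram matrix.

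**Gaussian surrogate.** Run this recursion with $\hat{\mathbf y}_t=\mathbf S\hat{\mathbf v}_t+\sigma_t\|V_t\|\boldsymbol\xi_t$, where the $\boldsymbol\xi_t$ are independent standard Gaussian vectors. With $Z=gV$, Gaussian integration by parts gives

$$\langle g^*V_t,u\rangle=\mathbb E[V_t\,gu]=\sum_{s<t}\mathbb E[\partial V_t/\partial Z_s]\,\langle V_s,u\rangle .$$

So the constants $c_{ts}$ of Section II are those of state evolution. The substitution $\hat{\mathbf z}_t=\mathbf S\hat{\mathbf v}_t-\sum_sc_{ts}\hat{\mathbf v}_s$ puts the surrogate in the form of the cited theorem. Its empirical law therefore converges in $\mathcal W_2$ to the law given by (5).

**Coupling.** Let $\mathbf E_t=\mathbf S_t-\mathbf S$ for a random shift. Condition on $\mathbf A$, $\mathbf x$, the added noise, and all earlier steps. This fixes $\hat{\mathbf v}_t$. With probability tending to one, $\mathbf A$ has maximum degree at most $2d$ and $\|\mathbf S\|\le C$. In that case $\mathbb E[\|\mathbf E_t\mathbf u\|^2\mid\mathbf A]\le C\|\mathbf u\|^2$ for every $\mathbf u$.

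Truncate the entries of $\hat{\mathbf v}_t$ at a large fixed level and apply Lemma 1. By the $\mathcal W_2$ convergence, the discarded part has arbitrarily small normalized norm. So the conditional law of $\mathbf E_t\hat{\mathbf v}_t$ is within $o_{\mathbb P}(\sqrt n)$ of $\mathcal N(0,\sigma^2\|V_t\|^2\mathbf I)$ in $\mathcal W_2$.

Draw $(\mathbf A_t,\boldsymbol\xi_t)$ from a corresponding optimal conditional coupling. Both recursions keep their laws, and

$$\mathbf y_t-\hat{\mathbf y}_t=\mathbf S_t(\mathbf v_t-\hat{\mathbf v}_t)+\big(\mathbf E_t\hat{\mathbf v}_t-\sigma\|V_t\|\boldsymbol\xi_t\big).$$

For a nominal shift, only the first term appears, with $\mathbf S$. By induction all differences are $o_{\mathbb P}(\sqrt n)$. The moment bounds give uniform integrability, so expectations converge. This proves the formula for $\mathcal C$.

**Variance.** Take two copies $\Phi,\Phi'$ with independent links. Then $\mathrm{Var}[\Phi]=\frac12\|\Phi-\Phi'\|^2$. It remains to show that the copies are conditionally i.i.d. given $\mathcal G$.

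Suppose that this holds for $V_{\le t}$ and $V'_{\le t}$. Then $V_{\le t}-\bar V_{\le t}$ and $V'_{\le t}-\bar V_{\le t}$ are mutually orthogonal families with equal Gram matrices. So $O_{\le t}-g\bar V_{\le t}$ and $O'_{\le t}-g\bar V_{\le t}$ are i.i.d. Gaussian vectors independent of $\mathcal G$. By (6), the claim holds at step $t+1$. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** Delete the messages with $V_t=0$, and put $D=\mathrm{diag}(\|V_t\|^2)\succ0$. Write $O=g\bar V+\Xi$. The vector $\Xi$ is Gaussian and independent of $\mathcal G$, with covariance

$$\Sigma=\mathbb E[(V-\bar V)(V-\bar V)^\top]+\sigma^2D\succ0.$$

The functions $\bar F_t(x,z)=\mathbb E F_t(x,z+\Xi_{<t})$ are Lipschitz, and smooth in $z$. They satisfy $\bar V_t=\bar F_t(X,g\bar V_{<t})$ and $\bar\Phi=\bar F_{T+1}(X,g\bar V)$. Thus $\bar\Phi\in\mathcal N$. Let $\mathsf a,\mathsf B,Q,W$ belong to this representation, and note that $Q_{tt}\le D_{tt}$.

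Integration by parts gives $\mathrm{Cov}(V,\Xi\mid\mathcal G)=\mathsf B\Sigma$. Projecting onto the span of $\Xi$ gives $\mathrm{Cov}(V\mid\mathcal G)\succeq\mathsf B\Sigma\mathsf B^\top$. The same argument applies to $\Phi$. Taking expectations,

$$\Sigma-\mathbb E[\mathsf B\Sigma\mathsf B^\top]\succeq\sigma^2D,\qquad\mathrm{Var}[\Phi]\ge\operatorname{tr}\big(\Sigma\,\mathbb E[\mathsf a\mathsf a^\top]\big).$$

Substituting (7) and using Cauchy–Schwarz,

$$\mathrm{Var}[\Phi]\ge\operatorname{tr}\big(W(\Sigma-\mathbb E[\mathsf B\Sigma\mathsf B^\top])\big)\ge\sigma^2\sum_tW_{tt}Q_{tt}\ge\frac{\sigma^2}{T}\Big(\sum_t\sqrt{W_{tt}Q_{tt}}\Big)^2.$$

By Lemma 2, the last sum is at least $\|\bar\Phi\|_\Gamma$.

**Part (b), construction.** Represent $\Psi$ with $m$ messages and $Q\succ0$. Write $Q^{1/2}WQ^{1/2}=\Omega\,\mathrm{diag}(s_j^2)\,\Omega^\top$ with $\Omega$ orthogonal, and put $H=\Omega^\top Q^{-1/2}$. Then $HV$ has orthonormal entries and $\|\Psi\|_\Gamma=\sum_js_j$.

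Fix a number of rounds $R>2m$ and weights $\pi_j>0$ that sum to one. Let $n_j=\lfloor\pi_jT/R\rfloor$ and $Z^{(0)}=0$. In round $r$, form $V_t^{(r)}=F_t(X,Z_{<t}^{(r-1)})$ for $t\le m$. Send $[HV^{(r)}]_j$ a total of $n_j$ times, average its innovations, and multiply the resulting vector by $H^{-1}$. This gives

$$Z^{(r)}=gV^{(r)}+e^{(r)},\qquad[He^{(r)}]_j=\sigma n_j^{-1/2}\,\big\|[HV^{(r)}]_j\big\|\,\xi_j^{(r)},$$

with independent standard Gaussians $\xi_j^{(r)}$. The cost depends only on joint laws, so we use the same $\xi_j^{(r)}$ for all $T$. The output is

$$\Phi=\frac1{R-2m}\sum_{r=2m+1}^RF_{m+1}(X,Z^{(r)}).$$

At most $T$ shifts are used.

**Part (b), error.** As $T\to\infty$, the iterates converge to those of the noiseless recursion. For the latter, $V_t^{(r)}=V_t$ whenever $r\ge t$. So $\sqrt T e^{(r)}$ converges to some $\dot e^{(r)}$, which for $r\ge m$ has covariance

$$\Sigma_e=\sigma^2R\,H^{-1}\mathrm{diag}(1/\pi_j)H^{-\top}.$$

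We claim that for $r\ge t$, the variable $\sqrt T(Z_t^{(r)}-Z_t)$ converges in $\mathcal H$ to

$$\dot Z_t^{(r)}=g\Big(\sum_{s<t}\mathsf B_{ts}\dot Z_s^{(r-1)}\Big)+\dot e_t^{(r)},$$

and that this limit lies in the closed span of $(\eta_i')$ and $(\xi_i)$. Use induction on $t$. The function $F_t$ is Lipschitz and almost surely differentiable at $(X,Z_{<t})$, so dominated convergence gives the limit. The argument of $g$ has conditional mean zero given $\mathcal G$, which gives the second assertion.

Let $\mathcal L(\Sigma)=\mathbb E[\mathsf B\Sigma\mathsf B^\top]$ and $\Sigma^{r,r'}=\mathbb E[\dot Z^{(r)}\dot Z^{(r')\top}]$. For $r,r'>m$,

$$\Sigma^{r,r'}=\mathcal L(\Sigma^{r-1,r'-1})+\mathbf 1_{r=r'}\Sigma_e.$$

Since $\mathcal L^m=0$, we get $\Sigma^{r,r'}=\mathbf 1_{r=r'}\sum_{k<m}\mathcal L^k(\Sigma_e)$ for $r,r'>2m$. Differentiating the output in the same way and using (7),

$$T\|\Phi-\Psi\|^2\to\frac{\operatorname{tr}(W\Sigma_e)}{R-2m}=\frac{\sigma^2R}{R-2m}\sum_j\frac{s_j^2}{\pi_j}.$$

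The infimum over $R$ and the weights is $\sigma^2(\sum_js_j)^2$.

**Part (b), converse.** Any sequence with $\mathcal C(\Phi_T,\Psi)=O(1/T)$ has $\bar\Phi_T\to\Psi$. By (9) and lower semicontinuity,

$$\liminf T\,\mathcal C(\Phi_T,\Psi)\ge\sigma^2\liminf\|\bar\Phi_T\|_\Gamma^2\ge\sigma^2\|\Psi\|_\Gamma^2.\qquad∎$$

## Appendix C: Proof of Theorem 3

Write $L=\ln T$. The map (13) from envelopes to $\ell^2$ is bounded uniformly in $K$. If $h,h'$ come from envelopes $\phi,\phi'$, then

$$\sum_kh_kh_k'\to\mathrm{Re}\sum_j\int\phi_j\overline{\phi_j'}.\tag{16}$$

For compactly supported step functions this holds because the oscillating terms average out. The general case follows by density.

### A. Lower Bound

Take $\Phi\in\mathcal A_T$ with bounded cost, so that $\|\Phi\|=O(1)$. We pass to subsequences freely. Put $f_k=\langle\Phi,g^kX\rangle$. By Bessel's inequality, $\mathcal C(\Phi,\Psi_h)\ge\|h-f\|_{\ell^2}^2$.

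**Step 1: a triangular contraction.** Delete zero messages and let $D=\mathrm{diag}(\|V_t\|^2)$. Project onto the closed linear span of all the underlying Gaussians. A function of $(X,O_{<t})$ projects into the span of $(X,O_{<t})$, because Gaussians orthogonal to that span are independent of it.

The projections of $V$ and $\Phi$ are therefore $bX+BO$ and $a_0X+a^\top O$, with $B$ deterministic and strictly lower triangular. Since $\langle O,g^kX\rangle=\langle V,g^{k-1}X\rangle$, induction gives $f_k=a^\top B^{k-1}b$ for $k\ge1$. Also,

$$\Sigma:=\mathbb E[OO^\top]=\mathbb E[VV^\top]+\sigma^2D\succeq bb^\top+B\Sigma B^\top+\sigma^2D .$$

Let $\Sigma=CC^\top$ with $C$ lower triangular. Put $M=C^{-1}BC$, $\tilde b=C^{-1}b$ and $\tilde a=C^\top a$. Then $M$ is strictly lower triangular, $f_k=\tilde a^\top M^{k-1}\tilde b$, $\|\tilde a\|\le\|\Phi\|$, and

$$\Delta^2:=I-MM^\top\succeq\tilde b\tilde b^\top+\sigma^2C^{-1}DC^{-\top}.\tag{17}$$

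If $T'\le T$ messages remain, then $\operatorname{tr}\Delta^{-2}\le\sigma^{-2}\operatorname{tr}(D^{-1}\Sigma)=T'(1+\sigma^{-2})$. Hence

$$\|\Delta^{-1}M\|_F^2=\operatorname{tr}\Delta^{-2}-T'\le T/\sigma^2.$$

Apply Lemma 3 to the set $\mathcal Z=\{e^{\pm i\theta_j}\}$, and use its notation $N_\zeta,P_\zeta,P_\zeta',P_\zeta''$. Along a subsequence, $\operatorname{tr}P'_\zeta/K\to\ell(\zeta)$ with $\sum_{\zeta\in\mathcal Z}\ell(\zeta)\le1$.

**Step 2: the envelopes of $f$ have bounded support.** Fix $\zeta$ and drop the subscript. Let $N'$ be the strictly lower triangular part of $P'$. We have $|N'_{ts}|\le(P'_{tt}P'_{ss})^{1/2}$. Summing over decreasing chains of indices gives

$$\|(N')^k\|_F\le(\operatorname{tr}P')^k/(k-1)!.$$

Moreover, $\|N-N'\|\le\|P''\|_F=o(K)$. So, locally uniformly in $z\in\mathbb C$,

$$\|(I-zN/K)^{-1}\|\le1+\ell(\zeta)|z|e^{\ell(\zeta)|z|}+o(1).\tag{18}$$

Let $u=(I-\zeta M)^{-1}\tilde b$. By (17), $uu^*\preceq P$, so $\|u\|^2=O(K)$. Consider the polynomials

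$$E_T(z):=K^{-1/2}\sum_{k\ge1}f_k\zeta^k(1+z/K)^{k-1}=K^{-1/2}\zeta\,\tilde a^\top(I-zN/K)^{-1}u .$$

By (18) and Montel's theorem, a subsequence converges to an entire function $E$ of exponential type at most $\ell(\zeta)$.

Let $\chi_T(s)=\sqrt Kf_k\zeta^k$ for $k/K\le s<(k+1)/K$. These functions are bounded in $L^2(0,\infty)$, so a subsequence converges weakly to some $\chi_\zeta$. For real $z<0$, passing to the limit in the sum gives

$$E(z)=\int_0^\infty\chi_\zeta(s)e^{zs}ds .$$

This extends analytically to $\mathrm{Re}\,z<0$. On the imaginary axis, $E$ is therefore the $L^2$ Fourier transform of $\chi_\zeta$. By the Paley–Wiener theorem, $\chi_\zeta$ vanishes beyond $\ell(\zeta)$.

**Step 3: conclusion.** Since $f$ is real, $\chi_{\bar\zeta}=\overline{\chi_\zeta}$. Let $\ell_j$ be the smaller of $\ell(e^{\pm i\theta_j})$, so that $\sum_j\nu_j\ell_j\le1$. Let $h'$ come from the envelopes $\phi_j\mathbf 1_{(\ell_j,\infty)}$. Then

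$$\langle f,h'\rangle\to\sum_j\sqrt{\nu_j}\,\mathrm{Re}\int_{\ell_j}^\infty\chi_{e^{i\theta_j}}\phi_j=0.$$

By (16), both $\langle h,h'\rangle$ and $\|h'\|^2$ tend to $\sum_j\int_{\ell_j}^\infty|\phi_j|^2$. By Cauchy–Schwarz, $\liminf\|h-f\|^2$ is at least this sum.

### B. Upper Bound

Fix feasible $\ell_j$ and $\epsilon\in(0,1)$. By (16) and density, it suffices to treat continuous envelopes with compact support in $[0,(1-\epsilon)\ell_j)$, and to realize them with cost $o(1)$ and variance $O(1/L)$.

We build one network per band and add the outputs. Band $j$ uses $\lfloor\ell_jT\rfloor$ messages. They are complex when $\nu_j=2$, and each then takes two real shifts. The total is at most $T$. We now drop $j$.

**Step 1: the network.** Let $\zeta=e^{i\theta}$, $\gamma=(1-\epsilon)\pi^2/(\sigma^2L)$ and $n_0=\lceil T/L\rceil$. Run (15) with $b_t=\mathbf 1_{t<n_0}/n_0$. The output is

$$\sqrt\nu\ \mathrm{Re}\sum_tc_tV_t,\qquad c_t=K^{-1/2}\phi\big((1-\epsilon)t/T\big).$$

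For large $T$, $c_t=0$ when $t\ge\lfloor\ell T\rfloor$. Define $b(\tau)=\sum_tb_t\tau^t$ and

$$\mu(\tau)=\sum_{k\ge1}\frac{\tau^k}{k(k+1)},\qquad\Lambda=1-\mu=\frac{1-\tau}{\tau}\ln\frac1{1-\tau},\qquad\kappa=\frac{\gamma\mu}{1-(1-\gamma)\mu}.$$

For large $T$ we have $\gamma<1/2$, and $b,\mu,\kappa$ are probability generating functions. Write $O_t=gV_t+e_t$, where $\|e_t\|=\sigma\|V_t\|$. In generating functions, (15) reads $V=bX+\zeta\kappa O$. Therefore

$$V(\tau)=\sum_{k\ge0}\zeta^kb\kappa^k\,g^kX+\sum_{k\ge1}\zeta^k\kappa^k\,g^{k-1}e(\tau).\tag{19}$$

The vectors $g^kX$ and $g^ke_t$ are mutually orthogonal, because $X$ and the $\xi_i$ are orthogonal to the range of $g$. The first sum in (19) is the mean.

**Step 2: the mean.** The coefficient of $\zeta^kg^kX$ in $\sum_tc_tV_t$ is $\mathbb E\,c_{\tau_k}$, where $\tau_k$ is a random integer with generating function $b\kappa^k$. For fixed $z>0$,

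$$b(e^{-z/T})\to1,\qquad1-\kappa(e^{-z/T})\sim\frac{zL}{\gamma T}=\frac{z}{(1-\epsilon)K}.$$

If $k/K\to s$, these Laplace transforms show that $(1-\epsilon)\tau_k/T\to s$ in probability. Hence $\sqrt K\,\mathbb E\,c_{\tau_k}\to\phi(s)$.

Put $r=e^{-1/T}$. Then

$$|c_t|\le CK^{-1/2}r^t,\qquad\kappa(r)\le e^{-1/(2K)}\tag{20}$$

for large $T$, so $\sqrt K|\mathbb E\,c_{\tau_k}|\le Ce^{-k/(2K)}$. By dominated convergence, the mean output differs from this band's part of $\Psi_h$ by $o(1)$.

**Step 3: the noise gain.** On the circle $\tau=re^{i\omega}$, let $w=|\kappa|^2/(1-|\kappa|^2)$. Direct calculation gives

$$w=\frac{\gamma^2|\mu|^2}{(1-2\gamma)|\Lambda|^2+2\gamma\,\mathrm{Re}\,\Lambda}\le\frac{\gamma}{2\,\mathrm{Re}\,\Lambda}.$$

Let $\delta=\Lambda(r)\sim L/T$ and $\beta(\omega)=\mathrm{Re}\,\Lambda(e^{i\omega})$. On $[-\pi,\pi]$, the function $\beta$ is continuous and positive away from zero. The closed form of $\Lambda$ gives $\beta(\omega)\sim\pi|\omega|/2$ at zero. Since $\mu$ has nonnegative coefficients,

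$$\mathrm{Re}\,\Lambda(re^{i\omega})\ge\max\{\delta,\ \beta(\omega)-\delta\}.$$

It follows that $\sup w=O(T/L^2)$ and

$$\sigma^2\int_{-\pi}^{\pi}w\,\frac{d\omega}{2\pi}\le(1+o(1))\frac{\sigma^2\gamma L}{\pi^2}=1-\epsilon+o(1).\tag{21}$$

**Step 4: the variance.** Let $\Theta=\sum_{t<\lfloor\ell T\rfloor}r^{2t}\|V_t\|^2$. By (19), orthogonality and Parseval's identity,

$$\Theta\le\int|b|^2(1+w)\frac{d\omega}{2\pi}+\sigma^2\Theta\int w\,\frac{d\omega}{2\pi}.$$

The first term is at most $(1+\sup w)/n_0=O(1/L)$. By (21), $\Theta=O(1/L)$, and so $\sum_t\|V_t\|^2=O(1/L)$.

By (20), the coefficient of $g^{k-1}e_s$ in $\sum_tc_tV_t$ has modulus at most $CK^{-1/2}\kappa(r)^k$. The sum of the squares over $k$ is $O(1)$. The variance is therefore $O(\sum_s\|e_s\|^2)=O(1/L)$. ∎

## Appendix D: Lemmas and Proofs

**Lemma 1.** *Under Assumption 1, condition on a graph with maximum degree at most $2d$ and $\|\mathbf S\|\le C$. Let $\|\mathbf v\|_\infty\le C$ and $\tau^2=\sigma^2\|\mathbf v\|^2/n$. Then, uniformly over such graphs and vectors,*

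$$\mathcal W_2\big((\mathbf S_t-\mathbf S)\mathbf v,\ \mathcal N(0,\tau^2\mathbf I)\big)=o(\sqrt n).$$

*Proof.* We start with a scalar estimate. Let $Y$ be centered with variance $s$ and $|Y|\le\epsilon\le\kappa/2$. Let $Y'\sim\mathcal N(0,s)$, and let $Z\sim\mathcal N(0,\kappa^2)$ be independent of both. Relative to the law of $Z$, the density of $Y+Z$ has the Hermite expansion $\sum_k\mathbb E[Y^k]\,\mathrm{He}_k(z/\kappa)/(k!\kappa^k)$. The same holds for $Y'+Z$, whose relative density is at least $1/2$.

For $k\ge3$, both $k$th moments have modulus at most $\sqrt{k!}\,\epsilon^{k-2}s$. Hence

$$\chi^2(Y+Z\,\|\,Y'+Z)\le2\sum_{k\ge3}\frac{(\mathbb EY^k-\mathbb EY'^k)^2}{k!\,\kappa^{2k}}=O\Big(\frac{\epsilon^2s^2}{\kappa^6}\Big).$$

Talagrand's inequality [16] states that $\mathcal W_2^2(P,\mathcal N(0,v))\le2v\,\mathrm{KL}(P\,\|\,\mathcal N(0,v))$. Since $\mathrm{KL}\le\chi^2$,

$$\mathcal W_2(Y+Z,\,Y'+Z)=O(\epsilon s/\kappa^2).\tag{22}$$

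Now write $(\mathbf S_t-\mathbf S)\mathbf v=\sum_{i<j}E_{ij}(v_j\mathbf e_i+v_i\mathbf e_j)$. The $E_{ij}$ are independent, centered, and $O(d^{-1/2})$. Their variances $s_{ij}$ are $O(1/d)$ on edges and $O(1/n)$ on other pairs. Partition the edges greedily into $O(d)$ matchings, and the other pairs into $O(n)$ matchings.

Add an independent $\mathcal N(0,\kappa^2\mathbf I)$ vector. Replace the $E_{ij}$ by Gaussians of the same variance, one matching at a time. Within a matching the directions are orthogonal, so the couplings (22) can be taken independently. A matching with variances at most $s$ costs $O(\sqrt{n/d}\;s/\kappa^2)$. The total cost, including adding and removing the smoothing, is $O(\sqrt{n/d}/\kappa^2+\kappa\sqrt n)$. This is $o(\sqrt n)$ for $\kappa=d^{-1/6}$.

The resulting Gaussian vector has covariance $\Sigma=\mathrm{diag}(\sum_js_{ij}v_j^2)+(s_{ij}v_iv_j)_{ij}$. For $i\ne j$ we have $s_{ij}=\sigma_n^2/n+c_nS_{ij}$, with a scalar $c_n=O(d^{-1/2})$. Also $\sum s_{ij}^2=O(n/d)$. Since $\|\mathbf S\|\le C$, it follows that $\|\Sigma-\tau^2\mathbf I\|_F=o(\sqrt n)$. Finally,

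$$\mathcal W_2^2\big(\mathcal N(0,\Sigma),\mathcal N(0,\tau^2\mathbf I)\big)\le\|\Sigma^{1/2}-\tau\mathbf I\|_F^2\le\sqrt n\,\|\Sigma-\tau^2\mathbf I\|_F=o(n).\qquad∎$$

The operator in the next proof is an analogue of the Hankel matrix of a tree series [12].

**Lemma 2.** *Call a representation of $\Psi\in\mathcal N$ regular if $Q\succ0$, or if its functions are continuously differentiable in the innovations. All regular representations give the same value in Definition 3, and each satisfies $\|\Psi\|_\Gamma\le\sum_t\sqrt{W_{tt}Q_{tt}}$. The function $\|\cdot\|_\Gamma$ is a seminorm on $\mathcal N$ and is lower semicontinuous in $L^2$.*

*Proof.* Let $\mathcal K=\bigoplus_{k\ge1}\mathcal H_0^{\otimes k}$. Define $\alpha_s\in\mathcal K$ by backward recursion, and an operator $\Gamma:\mathcal H_0\to\mathcal K$, by

$$\alpha_s=\mathsf a_s\oplus\sum_{t>s}\alpha_t\otimes\mathsf B_{ts},\qquad\Gamma u=\sum_s\langle V_s,u\rangle\,\alpha_s .$$

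The Gram matrix of the $\alpha_s$ solves (7), so it equals $W$. The nuclear norm of $\Gamma$ is therefore the trace in Definition 3. By the triangle inequality it is at most $\sum_t\|\alpha_t\|\|V_t\|$.

Call $w$ a test function if it is a bounded $C^1$ function, with bounded gradient, of finitely many of $X,\eta_1,\eta_2,\dots$. For $u\in\mathcal H_0$, put

$$\delta_wu=w\,gu-\sum_i\langle gu,\eta_i\rangle\,\partial w/\partial\eta_i\in\mathcal H_0.$$

If $F$ is $\Psi$ or one of the messages, Gaussian integration by parts gives

$$\langle F,\delta_wu\rangle=\sum_s\langle\partial F/\partial Z_s,\,w\rangle\,\langle V_s,u\rangle .$$

Regularity justifies the chain rule used here. Iterating,

$$\langle\Gamma u,\ w_1\otimes\cdots\otimes w_k\rangle=\langle\Psi,\ \delta_{w_1}\cdots\delta_{w_k}u\rangle.\tag{23}$$

Tensors of test functions span a dense subspace of $\mathcal K$. The nuclear norm of $\Gamma$ is the supremum of $|\sum_i\langle\Gamma u_i,k_i\rangle|$ over finite orthonormal families $u_i$ in $\mathcal H_0$ and $k_i$ in this subspace. By (23), each sum is a continuous linear functional of $\Psi$ that does not involve the representation. The remaining claims follow. ∎

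The last lemma gives the constant in (12). It exploits the vanishing trace of a strictly triangular matrix, a device from the theory of Volterra operators [13].

**Lemma 3.** *Fix $\sigma>0$ and a finite subset $\mathcal Z$ of the unit circle. Let $M$ be strictly lower triangular of size at most $T$, with $\Delta^2=I-MM^*\succ0$ and $\|\Delta^{-1}M\|_F^2\le T/\sigma^2$. Put*

$$N_\zeta=(I-\zeta M)^{-1}-I,\qquad P_\zeta=I+N_\zeta+N_\zeta^*.$$

*Then $P_\zeta=P'_\zeta+P''_\zeta$ with both parts positive semidefinite and, uniformly in $M$ as $T\to\infty$,*

$$\sum_{\zeta\in\mathcal Z}\operatorname{tr}P'_\zeta\le(1+o(1))K,\qquad\|P''_\zeta\|_F=o(K).$$

*Proof.* Let $L=\ln T$, $Y=\Delta^{-1}M$ and $R_\zeta=(I-\zeta M)^{-1}\Delta$. Then

$$P_\zeta=R_\zeta R_\zeta^*,\qquad N_\zeta=\zeta R_\zeta Y,\qquad\operatorname{tr}P_\zeta\le T.$$

In particular, the nuclear norm of $N_\zeta$ is at most $T/\sigma$. For a matrix, $\mathrm{Re}$ and $\mathrm{Im}$ denote its two Hermitian parts. Define

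$$\varphi_\zeta(z)=\log\Big(1+\frac{\zeta z}{L^2(1-\zeta z)}\Big),\qquad G_\zeta=\varphi_\zeta(M),\qquad H_\zeta=2\,\mathrm{Im}\,G_\zeta .$$

Each $G_\zeta$ is strictly lower triangular.

**Step 1: imaginary parts.** In the unit disc, the argument of the logarithm has positive real part, so $|\mathrm{Im}\,\varphi_\zeta|\le\pi/2$. Outside a fixed neighborhood of $\bar\zeta$, we have $\varphi_\zeta=O(L^{-2})$. So every signed sum $\varphi=\sum_{\zeta\in\mathcal Z}\pm\varphi_\zeta$ satisfies $|\mathrm{Im}\,\varphi|\le\pi/2+o(1)$ in the disc.

For $r<1$, comparing power series gives

$$\varphi(rM)=\int_{-\pi}^\pi\varphi(re^{-i\omega})P_{e^{i\omega}}\,\frac{d\omega}{2\pi}.$$

The matrices $P_{e^{i\omega}}$ are positive semidefinite and average to $I$. Letting $r\to1$ gives $\|\sum\pm H_\zeta\|\le\pi+o(1)$. Averaging the square over all signs gives $\sum H_\zeta^2\preceq(\pi^2+o(1))I$. Consequently,

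$$\sum_{\zeta\in\mathcal Z}\|YH_\zeta\|_F^2\le(\pi^2+o(1))\,T/\sigma^2=(1+o(1))KL^2.\tag{24}$$

**Step 2: real parts.** Fix $\zeta$ and drop the subscript. We have

$$G=\int_{L^2}^\infty\big(t^{-1}I-(tI+N)^{-1}\big)dt=\int_{L^2}^\infty t^{-1}N(tI+N)^{-1}dt .$$

Since $\mathrm{Re}(tI+N)=(t-\frac12)I+\frac12P$, the inverse has norm at most $2/t$. The integrand has norm at most $\min\{3/t,\,2T/(\sigma t^2)\}$, so $\|G\|=O(L)$. The nuclear norm of $G$ is $O(T/L^2)$, and hence $\|G\|_F^2=O(T/L)$.

If $\mathrm{Re}\,A\succ0$, then $\mathrm{Re}(A^{-1})\preceq(\mathrm{Re}\,A)^{-1}$. By congruence, this reduces to $\mathrm{Re}\,(I+iZ)^{-1}=(I+Z^2)^{-1}\preceq I$ for Hermitian $Z$. Applying it under the integral,

$$\mathrm{Re}\,G\succeq\log\frac{(L^2-\frac12)I+\frac12P}{L^2}.$$

So a unit eigenvector $u$ of $P$ with eigenvalue $\lambda>2L^2$ satisfies

$$\|Gu\|\ge\ln\big(\lambda/(2L^2)\big).\tag{25}$$

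**Step 3: the trace identity.** We have $\operatorname{tr}(GNG)=0$ and $G^*=G-iH$. Therefore

$$\operatorname{tr}(GPG^*)=\|G\|_F^2+2\,\mathrm{Re}\operatorname{tr}(GNG^*)\le O(T/L)+2|\operatorname{tr}(GNH)|.\tag{26}$$

The left side is $\|GR\|_F^2$, and $|\operatorname{tr}(GNH)|\le\|GR\|_F\|YH\|_F$. With (24), this gives $\operatorname{tr}(GPG^*)=O(T)$. By (25), the eigenvalues of $P$ above $\sqrt T$ have sum $O(T/L^2)=O(K)$.

Let $\Pi$ be the spectral projection of $P$ onto its eigenvalues above $K/L$. Put $P'=\Pi P$ and $P''=(I-\Pi)P$. Then

$$\operatorname{rank}\Pi=O(L),\qquad\|P''\|_F^2\le O(K^2/L)+T^{3/2}=o(K^2),\qquad\|N\|_F\le\|P\|_F=O(K).$$

**Step 4: the constant.** Let $\beta=\|G(I-\Pi)R\|_F$, so that $\operatorname{tr}(GPG^*)=\operatorname{tr}(GP'G^*)+\beta^2$. Splitting $N=(I-\Pi)N+\Pi N$ gives

$$|\operatorname{tr}(GNH)|\le\beta\|YH\|_F+\|G\|\,\|\Pi\|_F\,\|N\|_F\,\|H\|=\beta\|YH\|_F+O(KL^{3/2}).$$

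Substituting into (26),

$$\operatorname{tr}(GP'G^*)\le2\beta\|YH\|_F-\beta^2+o(KL^2)\le\|YH\|_F^2+o(KL^2).$$

By (25), the left side is at least $(1-o(1))L^2\operatorname{tr}P'$. Summing over $\zeta$ and using (24) completes the proof. ∎

## References

[1] Z. Gao and E. Isufi, "Learning stochastic graph neural networks with constrained variance," arXiv:2201.12611, 2022.

[2] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] Z. Gao, E. Isufi, and A. Ribeiro, "Stochastic graph neural networks," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[4] Z. Gao and D. Gündüz, "Graph neural networks over the air for decentralized tasks in wireless networks," arXiv:2302.08447, 2023.

[5] C. T. Mullis and R. A. Roberts, "Synthesis of minimum roundoff noise fixed point digital filters," *IEEE Trans. Circuits Syst.*, vol. 23, 1976.

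[6] D. Pasechnyuk-Vilensky and M. Takáč, "Chebyshev-exact acceleration under gradient variation," arXiv:2612.31611, 2026.

[7] D. Yarotsky, "Corner gradient descent," arXiv:2504.12519, 2025.

[8] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[9] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[10] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, vol. 34, 2024; arXiv:2206.13037.

[11] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[12] G. Rabusseau, B. Balle, and S. B. Cohen, "Low-rank approximation of weighted tree automata," in *Proc. AISTATS*, 2016.

[13] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.

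[14] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*. Amer. Math. Soc., 1992.

[15] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
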